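# Convex Separation of Structured Signals in General Dictionaries: The Exact Recovery Region

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** We determine when convex programming can separate any number of structured signals, each represented in its own dictionary. The dictionaries are arbitrary matrices applied after independent random rotations or Gaussian mixings of the coefficients. They may be redundant or singular, and their ranges may overlap in any way. We prove an exact formula for the probability of separation. It shows that the recovery region is a polymatroid: for every subset of the signals, the sum of the Gaussian squared complexities must stay below the rank of the corresponding dictionaries. For Gaussian mixings, we prove stable recovery inside this region and give explicit weights for the penalized program. We also show that well-conditioned problems need no prior information. An algorithm that knows nothing about the signals or the noise level attains the error bound of the constrained program up to a constant factor. It solves polynomially many convex subproblems, whereas a search over the weights is exponential in the number of signals.

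**INDEX TERMS** Convex optimization, corrupted sensing, general dictionary, phase transition, polymatroid, signal separation.

## I. INTRODUCTION

We study the separation of $k$ structured vectors $x_i^*\in\mathbb R^{p_i}$ from the observation
$$y=\Phi_1x_1^*+\cdots+\Phi_kx_k^*+e, \tag{1}$$
where $\Phi_i\in\mathbb R^{n\times p_i}$ are known dictionaries and $\|e\|_2\le\delta$. Corrupted sensing is the case $k=2$ in which only the first vector is wanted.

For one signal and a Gaussian matrix, the required number of measurements is the Gaussian squared complexity $\omega^2$ of a tangent cone. Chandrasekaran et al. [7] proved sufficiency, and Amelunxen et al. [3] proved that the transition is sharp. For two signals, McCoy and Tropp [16] treated a random pair of orthonormal bases, and Foygel and Mackey [8] treated a Gaussian matrix paired with the identity. The work [14] allows many randomly rotated signals observed through one common matrix. In all these models the threshold is the single inequality $\sum_i\omega_i^2<n$.

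Li and Chen [12] posed the problem for two general dictionaries, with and without prior information. Their theorems, however, assume that both dictionaries have i.i.d. Gaussian entries. Their program without prior information also contains a weight whose best value depends on the unknown signals. Guarantees for deterministic dictionaries, such as [20], rest on coherence and do not locate a phase transition. Two questions therefore remain. What replaces the single inequality for general dictionaries? And is prior information needed to reach it?

In this paper, we show that the single inequality is replaced by the system
$$\sum_{i\in S}\omega_i^2<r(S)\qquad\text{for all nonempty }S\subseteq\{1,\dots,k\}, \tag{2}$$
where $r(S)$ is the joint rank of the dictionaries indexed by $S$. Up to explicit fluctuations, (2) is necessary and sufficient, with no assumption on the dimensions or the singular values. We then prove stability, and we remove the prior information for well-conditioned problems. In the Gaussian model of [12], with dimensions proportional to $n$, this can be done for as many as $cn/\log^3n$ signals.

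Section II formulates the problem. Section III states the results, compares them with earlier work and gives examples. The proofs are in Section IV, and Section V concludes.

## II. PRELIMINARIES

### A. NOTATIONS

We write $[k]=\{1,\dots,k\}$, $\Phi=[\Phi_1,\dots,\Phi_k]$ and $x=(x_1,\dots,x_k)$. For numbers $d_1,\dots,d_k$ and $S\subseteq[k]$, let $d(S)=\sum_{i\in S}d_i$. The spectral norm, Frobenius norm and pseudoinverse of a matrix $M$ are $\|M\|$, $\|M\|_F$ and $M^\dagger$. The projection onto the closure of a convex set $C$ is $\Pi_C$, and $\operatorname{ri}C$ is its relative interior. The letters $g$ and $h$ denote standard Gaussian vectors. All cones contain the origin.

### B. PROBLEM FORMULATION

Let $A_1,\dots,A_k$ be arbitrary nonzero matrices with $n$ rows, and put
$$\Sigma_i=A_iA_i^T,\qquad r(S)=\operatorname{rank}\,[A_i]_{i\in S},\qquad r_i=r(\{i\}),\qquad r(\emptyset)=0 .$$
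The dictionaries are independent, and each is of one of two types.

- A *rotated dictionary* is $\Phi_i=A_iU_i$, where $U_i$ is a uniformly random $p_i\times p_i$ orthogonal matrix.
- A *mixed dictionary* is $\Phi_i=A_iG_i$, where $G_i$ has i.i.d. $N(0,1)$ entries. Its columns are i.i.d. $N(0,\Sigma_i)$, so we may assume that $A_i$ has exactly $r_i$ columns.

The model of [12] consists of two mixed dictionaries with $\Sigma_i=I/n$. Some randomness is needed for any criterion like (2). For example, $\Phi_1=\Phi_2=I$ and $x_2^*=-x_1^*$ give $y=e$, however simple the signals are.

The structure of $x_i^*\neq0$ is measured by a norm $f_i$. With prior information, the estimate is any point of
$$\mathcal K=\{x:\ f_i(x_i)\le f_i(x_i^*)\text{ for all }i,\ \ \|y-\Phi x\|_2\le\delta\}. \tag{3}$$
The constrained programs of [8], [12] minimize one norm and constrain the others, so their solutions lie in $\mathcal K$. The penalized program, with weights $\lambda_i\ge0$, is
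$$\min_x\ \sum_i\lambda_if_i(x_i)\quad\text{s.t.}\quad\|y-\Phi x\|_2\le\delta. \tag{4}$$
If $\mathcal K\ne\{x^*\}$, then $x^*$ is not the unique solution of any of these programs, whatever the weights.

The tangent cone $T_i=\{w: f_i(x_i^*+cw)\le f_i(x_i^*)\text{ for some }c>0\}$ is convex, has nonempty interior and is not the whole space.

**Definition 1** [8]: The Gaussian squared complexity of $T_i$, and the Gaussian squared distance at scale $\tau\ge0$, are
$$\omega_i^2=\mathbb E\|\Pi_{T_i}g\|_2^2,\qquad \eta_i^2(\tau)=\mathbb E\operatorname{dist}^2\big(g,\tau\,\partial f_i(x_i^*)\big).$$

**Definition 2** [3], [15]: For a convex cone $C\subseteq\mathbb R^p$, the law of $\|\Pi_Cg\|_2^2$ is a mixture of the linearly independent laws $\chi^2_0,\dots,\chi^2_p$. The mixing weights $v_l(C)$ are the intrinsic volumes of $C$. We write $V_C$ for a random integer with $\mathbb P(V_C=l)=v_l(C)$.

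For a subspace, $V_C=\dim C$. Throughout, $V_1,\dots,V_k$ are independent and distributed as $V_{T_1},\dots,V_{T_k}$. By [15], $\mathbb EV_i=\omega_i^2$ and
$$\mathbb P(|V_i-\omega_i^2|\ge s)\le2\exp\Big(-\frac{s^2/4}{\omega_i^2+s/3}\Big). \tag{5}$$

The next notion describes how the measurements are divided among the signals.

**Definition 3**: A *balancing* consists of a matrix $0\prec R\preceq I$ and numbers $a_i>0$ such that $\sum_ia_i\Sigma_i\preceq R^{-1}$. Its *gains* are $c_i=\operatorname{tr}(R\Sigma_i)$, and its *shares* are $n_i=a_ic_i$. We put $\nu=\min_in_i$ and $\bar n=\sum_in_i$.

## III. MAIN RESULTS

### A. RECOVERY GUARANTEE WITH PRIOR INFORMATION

Define the random integers
$$N=\max_{S\subseteq[k]}\{V(S)-r(S)\},\qquad \rho_j=\min_{S\ni j}\{r(S)-V(S\setminus\{j\})\}-\min_{S\not\ni j}\{r(S)-V(S)\},$$
where the empty set is allowed. We say that signal $j$ is *lost* if some $x\in\mathcal K$ has $x_j\ne x_j^*$.

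**Theorem 1**: Let $\delta=0$, and let each dictionary be rotated or mixed.

(a) The probability of exact separation is
$$\mathbb P(\mathcal K=\{x^*\})=\mathbb E(-1)^N. \tag{6}$$
It lies between $1-2\mathbb P(N>0)$ and $1-\mathbb P(N>0)$.

(b) The probability that signal $j$ is lost is $2\,\mathbb P(V_j-\rho_j\in\{1,3,5,\dots\})$. It lies between $\mathbb P(V_j>\rho_j)$ and $\mathbb P(V_j\ge\rho_j)$.

Thus the dictionaries affect exact recovery only through the ranks $r(S)$.

**Corollary 1**: Let $\delta=0$, $t>0$ and $\Delta_i=2\omega_i\sqrt t+2t$.

- If $\sum_{i\in S}(\omega_i^2+\Delta_i)\le r(S)$ for all $S$, then $\mathcal K=\{x^*\}$ with probability at least $1-4ke^{-t}$.
- If $\sum_{i\in S}(\omega_i^2-\Delta_i)\ge r(S)$ for some nonempty $S$, then $\mathcal K\neq\{x^*\}$ with probability at least $1-2ke^{-t}$.

**Proof**: By (5), $|V_i-\omega_i^2|<\Delta_i$ for all $i$ with probability at least $1-2ke^{-t}$. On this event, $N=0$ in the first case and $N>0$ in the second. □

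Stability depends on more than ranks. It is governed by balancings, whose shares fill the same polymatroid.

**Proposition 1**: The shares of every balancing satisfy $n(S)\le r(S)$ for all $S$. Conversely, let $n_i>0$ satisfy $n(S)<r(S)$ for all nonempty $S$. Then the convex function
$$F(b)=\log\det\Big(I+\sum_ie^{b_i}\Sigma_i\Big)-\sum_in_ib_i$$
has a minimizer $b\in\mathbb R^k$. The choice $a_i=e^{b_i}$, $R=(I+\sum_ia_i\Sigma_i)^{-1}$ is a balancing with shares $n_i$.

**Theorem 2**: Let the dictionaries be mixed. Fix a balancing and $t\ge\log(2k)$, and suppose that
$$\epsilon:=1-\max_i\frac{\omega_i}{\sqrt{n_i}}-22\sqrt{t/\nu}>0. \tag{7}$$
With probability at least $1-3ke^{-t}$, for every noise with $\|e\|_2\le\delta$, every $\hat x\in\mathcal K$ satisfies
$$\Big(\sum_ic_i\|\hat x_i-x_i^*\|_2^2\Big)^{1/2}\le\frac{2\delta}{\epsilon}.$$

**Remark 1**: Let $0<\epsilon_0<1/2$ and $n_i=\omega_i^2/(1-2\epsilon_0)^2+(22/\epsilon_0)^2t$. If $n(S)<r(S)$ for all nonempty $S$, then Proposition 1 supplies a balancing with $\epsilon\ge\epsilon_0$. Hence Theorem 2 covers the region (2) up to lower-order terms when $\omega_i^2\gg\log(2k)$ for all $i$.

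### B. RECOVERY GUARANTEE WITHOUT PRIOR INFORMATION

A balancing also gives the weights for (4).

**Theorem 3**: Let the dictionaries be mixed. Fix a balancing, $t\ge\log(2k)$ and $\tau_i\ge0$. Suppose that (7) holds with $\eta_i(\tau_i)$ in place of $\omega_i$. Put $\lambda_i=\tau_i\sqrt{c_i}$. With probability at least $1-5ke^{-t}$, for every noise with $\|e\|_2\le\delta$, every solution of (4) satisfies
$$\sum_i\sqrt{\frac{n_ic_i}{\bar n}}\ \|\hat x_i-x_i^*\|_2\le\frac{2\delta}{\epsilon}.$$

**Remark 2**: For the $\ell_1$, $\ell_1/\ell_2$, $\ell_\infty$ and trace norms, $\min_\tau\eta_i(\tau)\le\omega_i+6$ by [8, Prop. 1]. For these norms, deterministic weights therefore reach the region (2) in the sense of Remark 1. By Corollary 1, no weights can go beyond it, even if they are chosen from the data.

These weights still depend on the signals. The following algorithm does not. Its design parameters are a condition number $\kappa\ge1$, an accuracy $\alpha\in(0,1)$, a number $t\ge\log(2k)$, and a number $\Lambda$ with $\mathbb P(\|\Phi\|>\Lambda)\le e^{-t}$. With a sufficiently large absolute constant $C_0$, put
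$$L=\lceil260\kappa^2\log(2/\alpha)\rceil,\qquad J=\lceil\log_2(30\kappa/\alpha)\rceil,\qquad m_i=\lceil C_0\kappa^2(t+\sqrt{tr_i})\rceil .$$

**Algorithm 1** (for mixed dictionaries with known $A_i$ and $G_i$):

1) Draw independent uniformly random matrices $Q_i\in\mathbb R^{r_i\times Lm_i}$ with orthonormal columns. Let $\Psi=[A_1Q_1,\dots,A_kQ_k]$ and $P=I-\Psi\Psi^\dagger$. Cut $Q_i^TG_i$ into batches $\Gamma_i^1,\dots,\Gamma_i^L$ of $m_i$ rows. Set $x=0$, and perform steps 2)–4) for $\ell=1,\dots,L$.

2) Replace $x$ by $x+\Lambda^{-2}\Phi^TP(y-\Phi x)$. Then compute $\Psi^\dagger(y-\Phi x)$, and let $v_i^\ell\in\mathbb R^{m_i}$ be the part that corresponds to batch $\ell$ of signal $i$.

3) For each $i$ with $x_i\ne0$ and each $j\in[J]$, minimize $f_i$ over the Euclidean ball with center $x_i$ and radius $2^{-j}\|x_i\|_2$. Let $u_{ij}$ be the unit vector pointing from $x_i$ to the minimizer. Give it the score $s_{ij}=\langle\Gamma_i^\ell u_{ij},v_i^\ell\rangle/m_i$.

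4) For each such $i$, choose the $j$ with the largest score and replace $x_i$ by $x_i+\max\{s_{ij},0\}\,u_{ij}$.

Apart from linear algebra, the algorithm performs at most $kLJ$ minimizations of one norm over a ball.

**Theorem 4**: Let the dictionaries be mixed, and let $e$ be independent of them and of the $Q_i$. Suppose that some balancing satisfies (7) with $(\omega_i^2+Lm_i)^{1/2}$ in place of $\omega_i$, and that
$$\gamma:=\epsilon\min_i\sqrt{c_i}\ge\Lambda/\kappa .$$
With probability at least $1-5kLJe^{-t}$, the output of Algorithm 1 satisfies
$$\|\hat x-x^*\|_2\le\alpha\|x^*\|_2+\frac{20\delta}{\gamma}.$$

**Remark 3**: The algorithm is not given $f_i(x_i^*)$, $\omega_i$, $\delta$ or the balancing. With prior information, Theorem 2 gives the bound $2\delta/\gamma$. The price of dispensing with that information is the increase of $\omega_i^2$ by $Lm_i$, which is of order $\kappa^4\sqrt{r_i}$ up to logarithmic factors.

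### C. COMPARISON WITH RELATED LITERATURE

If every $A_i$ has rank $n$, only the set $S=[k]$ matters in (2). Corollary 1 then gives the threshold of [3], [8], [12], [14], [16]. For $\Sigma_i=I/n$, we may take $R=I$ and any $a_i=n_i$ with sum $n$, so that $c_i=1$. Theorem 2 then agrees with [12, Thm. 1] to leading order. Theorem 3 needs about $\eta_1^2+\eta_2^2$ measurements instead of the $(\eta_1+\eta_2)^2$ of [12, Thm. 2]. For this i.i.d. case, the improvement was noted in [8, Rem. 4].

The closest result to Theorem 1 is the kinematic formula of Amelunxen [2]. It shows that randomly rotated cones behave like subspaces of random dimension in expressions built from intersections, sums and polars, with each cone used once. Theorem 1 allows an arbitrary linear relation among the cones. The resulting region has the same form as the capacity region of a multiple access channel [22].

Comparison inequalities for sums of independent Gaussian blocks appear in [1], [13], and Lemma 3 below is of that type. They reduce the problem to an auxiliary optimization, which balancings allow us to bound for all dictionaries. The scaling in Proposition 1 follows ideas of Barthe [4] and of Gurvits and Samorodnitsky [10].

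Ward [23] used held-out measurements to choose among a list of estimates. A grid of weights for (4) gives a list whose length is exponential in $k$. Moreover, the rows of a general dictionary are dependent, so they cannot simply be held out. Mousavi et al. [17] tune soft thresholding within message passing, asymptotically and for i.i.d. matrices. Algorithm 1 shares their idea of tuning at every iteration, but it applies to arbitrary norms and mixed dictionaries. Its convergence proof adapts the classical analysis of projection methods [5].

### D. PROOF OUTLINE

For Theorem 1, we show that a product of randomly rotated cones meets a convex set with exactly the same probability as a product of random subspaces of dimensions $V_i$. Rado's theorem then solves the problem for subspaces.

For Theorems 2 and 3, a balancing changes coordinates so that the covariances sum to at most the identity. In these coordinates, signal $i$ behaves as if it had $n_i$ Gaussian measurements of its own.

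For Theorem 4, we treat a few coordinates of each $G_ix_i^*$ as free unknowns. This costs $Lm_i$ dimensions and yields independent test measurements of each signal separately. The tests select a direction that makes a fixed fraction of the progress of the projection onto the unknown constraint set.

### E. SOME EXAMPLES

*Two dictionaries.* Let $r_{12}=\operatorname{rank}[A_1,A_2]$. Up to the fluctuations in (5), both signals are recovered exactly when
$$\omega_1^2<r_1,\qquad\omega_2^2<r_2,\qquad\omega_1^2+\omega_2^2<r_{12}.$$
By Theorem 1(b), the condition for recovering the first signal alone is
$$\omega_1^2<\min\{r_1+\omega_2^2,\ r_{12}\}-\min\{\omega_2^2,\ r_2\}.$$
Corrupted sensing and signal separation therefore have different thresholds in general dictionaries.

*Sensor networks.* Suppose that sensor $s$ takes $q_s$ measurements and sees signal $i$ through an independent Gaussian block with variance $\sigma_{si}^2$. Then $r(S)$ is the sum of $q_s$ over the sensors that see some signal in $S$. Thus (2) is Hall's matching condition, and only the zero pattern of the variances matters. In particular, spatially coupled designs of the kind used in [11] cannot bring the threshold of (3) or (4) below $\sum_i\omega_i^2$.

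*Scalar signals.* If all $p_i=1$ and the dictionaries are rotated, separation succeeds when the randomly signed columns $\pm A_i$ lie in an open half-space. Formula (6) then becomes Zaslavsky's count $\sum_S(-1)^{|S|-r(S)}$ of the regions of a central hyperplane arrangement [24].

*Many signals in the model of [12].* Here the signals can share their test measurements.

**Corollary 2**: For $0<\epsilon<1$ and $D\ge1$, there is $c>0$ with the following property. Let the dictionaries be mixed with $\Sigma_i=I/n$, and let $e$ be independent of $\Phi$. Suppose that
$$\sum_ip_i\le Dn,\qquad k\le\frac{cn}{\log^3(2n)},\qquad\sum_i\omega_i^2\le(1-\epsilon)^2n .$$
A variant of Algorithm 1, given only $y$, $\Phi$, the norms, $\epsilon$ and $D$, achieves
$$\|\hat x-x^*\|_2\le n^{-10}\|x^*\|_2+40\delta/\epsilon$$
with probability at least $1-1/n$.

## IV. SUPPORTING LEMMATA AND PROOFS OF MAIN RESULTS

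We use three facts of conic integral geometry; see [19, Sec. 6.5] and [3, Sec. 5]. Let $C,D\subseteq\mathbb R^p$ be closed convex cones, not both subspaces, and let $U$ be a uniformly random orthogonal matrix. With $V_C$ and $V_D$ independent, the kinematic formula is
$$\mathbb P(UC\cap D\ne\{0\})=2\,\mathbb P(V_C+V_D-p\in\{1,3,\dots\}). \tag{8}$$
If $C$ is not a subspace, the Gauss–Bonnet formula and the interlacing inequalities give, for integers $\rho\ge0$,
$$\mathbb E(-1)^{V_C}=0,\qquad \mathbb P(V_C>\rho)\le2\,\mathbb P(V_C-\rho\in\{1,3,\dots\})\le\mathbb P(V_C\ge\rho). \tag{9}$$

We also use Rado's theorem [18] in its defect form. If one vector is chosen from each of the subspaces $W_1,\dots,W_m$, the largest possible rank is $\min_{I\subseteq[m]}\{\dim\sum_{l\in I}W_l+m-|I|\}$. Generic vectors attain this rank. Hence, if $F_i$ is spanned by $d_i$ vectors with law $N(0,\Sigma_i)$, all independent, then almost surely
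$$\dim\sum_iF_i=\min_{S\subseteq[k]}\{r(S)+d([k]\setminus S)\}. \tag{10}$$

All convex sets below are countable unions of compact sets, so the events considered are measurable.

**Lemma 1**: Formula (8) holds for convex cones that need not be closed. If $C$ is not a subspace, then almost surely $UC\cap D\ne\{0\}$ if and only if $U(\operatorname{ri}C)$ meets $D$.

**Proof**: If $C$ is not a subspace, then $0\notin\operatorname{ri}C$. Exhaust $\operatorname{ri}C$ by an increasing sequence of compact convex sets. These generate closed convex cones $C_l\subseteq\operatorname{ri}C\cup\{0\}$, none of which is a subspace. Since $\|\Pi_{C_l}g\|_2\to\|\Pi_Cg\|_2$, Definition 2 shows that $V_{C_l}\to V_C$ in law. If $C$ is a subspace, put $C_l=C$. Define $D_l$ in the same way.

By (8), the union of the events $\{UC_l\cap D_l\ne\{0\}\}$ has the same probability as $\{U\overline C\cap\overline D\ne\{0\}\}$. The events in the lemma lie between these two. □

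**Lemma 2**: Let $C_i\subseteq\mathbb R^{p_i}$ be convex cones, and let $U_i$ be independent uniformly random orthogonal matrices. Let $E_i$ be independent uniformly random subspaces of random dimensions $V_{C_i}$. For every convex set $D\subseteq\prod_i\mathbb R^{p_i}$,
$$\mathbb P\Big(D\cap\prod_iU_iC_i\ne\emptyset\Big)=\mathbb P\Big(D\cap\prod_iE_i\ne\emptyset\Big).$$

**Proof**: We replace the factors one at a time. Condition on all factors except the $i$th. Let $D'$ be the set of $i$th blocks of those points of $D$ whose other blocks lie in their factors. The set $D'$ is convex, and the event occurs exactly when the $i$th factor meets $D'$.

If $D'$ is empty or contains $0$, the event does not depend on the $i$th factor. Otherwise, the cone generated by $D'$ is not a subspace, since two opposite vectors in it would put $0$ in $D'$. The event says that the $i$th factor meets this cone outside the origin. By Lemma 1, this has the same probability for $U_iC_i$ and for $E_i$. □

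**Proof of Theorem 1**: Replacing each $\Phi_i$ by $\Phi_iU_i$, with new independent uniformly random $U_i$, does not change the law of the dictionaries. Put $W=\ker\Phi$. After this replacement, signal $j$ is lost exactly when some $z\in W\cap\prod_iU_iT_i$ has $z_j\ne0$.

We first prove (b). Given $\Phi$ and the $U_i$ with $i\ne j$, the set
$$\{z_j:\ z\in W,\ z_i\in U_iT_i\text{ for all }i\ne j\}$$
is a convex cone. By Lemma 1, we may therefore require $z_j\in U_j\operatorname{int}T_j$ instead of $z_j\in U_jT_j\setminus\{0\}$. This requirement is convex. Given $\Phi$ and $U_j$, Lemma 2 lets us replace the other cones by subspaces $E_i$ of dimensions $V_i$.

The event now says that $U_j\operatorname{int}T_j$ meets the subspace $\Phi_j^{-1}(F)$, where $F=\sum_{i\ne j}\Phi_iE_i$. This subspace has codimension $\dim(\operatorname{range}\Phi_j+F)-\dim F$. For both types of dictionary, $\Phi_iE_i$ is distributed as the span of $V_i$ independent $N(0,\Sigma_i)$ vectors. Applying (10) with $d_j=p_j$ and with $d_j=0$ shows that the codimension is $\min\{\rho_j,p_j\}$. Since $V_j\le p_j$, Lemma 1 gives the formula in (b), and (9) gives the bounds.

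For (a), let $\mathcal D=W\cap\prod_iU_i\overline T_i$. The preceding calculation gives the same probabilities when all the cones are closed. Hence, almost surely, $\mathcal K=\{x^*\}$ if and only if $\mathcal D=\{0\}$.

The calculation also shows that, almost surely, a nonzero $\mathcal D$ contains a point $z$ with $z_j\in U_j\operatorname{int}T_j$ for some $j$. Then $-z_j\notin U_j\overline T_j$, so $\mathcal D$ is not a subspace. By (9),
$$\mathbb P(\mathcal D=\{0\})=\mathbb E\sum_l(-1)^lv_l(\mathcal D). \tag{11}$$

Given $\Phi$ and $g$, apply Lemma 2 to the sets $\{z\in W:\|z-g\|_2\le s\}$ for $s\ge0$. The distances from $g$ to $\mathcal D$ and to $W\cap\prod_iE_i$ have the same law, and so do the lengths of the projections. By (10),
$$\dim\Big(W\cap\prod_iE_i\Big)=V([k])-\dim\sum_i\Phi_iE_i=N .$$
Thus $\mathbb E\,v_l(\mathcal D)=\mathbb P(N=l)$ for every $l$, and (11) becomes (6). The lower bound in (a) follows at once. The upper bound follows from $\mathbb P(\mathcal D=\{0\})\le\mathbb E\,v_0(\mathcal D)$. □

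For a balancing, put $B_i=\sqrt{a_i}\,R^{1/2}A_i$. Then
$$\sum_iB_iB_i^T\preceq I,\qquad\|B_i\|_F^2=n_i. \tag{12}$$

**Proof of Proposition 1**: The matrix $\sum_{i\in S}B_iB_i^T\preceq I$ has rank $r(S)$ and trace $n(S)$. This proves the first claim.

For the converse, the Cauchy–Binet formula writes the determinant in $F$ as a sum over the linearly independent sets of columns of $[A_1,\dots,A_k]$. A set with $d_i$ columns from $A_i$ contributes a positive constant times $\exp(\sum_id_ib_i)$. In particular, $F$ is convex.

Let $S_s=\{i:b_i>s\}$. Choose independent columns greedily from the matrices with $b_i>0$, in decreasing order of $b_i$. For each $s\ge0$, exactly $r(S_s)$ of the chosen columns come from $S_s$. Keeping only this term gives
$$F(b)\ge\text{const}+\int_0^\infty\big(r(S_s)-n(S_s)\big)\,ds+\sum_{b_i<0}n_i|b_i| .$$
The right side tends to infinity with $\|b\|_2$, so a minimizer exists. There the gradient vanishes, which means $a_i\operatorname{tr}(R\Sigma_i)=n_i$. □

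We use two standard Gaussian inequalities [6], each of which fails with probability at most $e^{-t}$. For a $1$-Lipschitz function $\varphi$ and a square matrix $M$,
$$\varphi(g)\le\mathbb E\varphi(g)+\sqrt{2t},\qquad g^TMg\le\operatorname{tr}M+2\|M\|_F\sqrt t+2\|M\|t. \tag{13}$$

**Lemma 3**: Let $\Omega\subset\prod_i\mathbb R^{p_i}$ be compact, let all $g_i,h_i$ be independent, and put
$$Y(z,u)=\sum_i\|z_i\|_2\langle B_ih_i,u\rangle-\sum_i\|B_i^Tu\|_2\big(\langle g_i,z_i\rangle+\sqrt{2t}\,\|z_i\|_2\big).$$
For every $\epsilon$,
$$\mathbb P\Big(\min_{z\in\Omega}\Big\|\sum_iB_iG_iz_i\Big\|_2\ge\epsilon\Big)\ge\mathbb P\Big(\min_{z\in\Omega}\max_{\|u\|_2=1}Y(z,u)\ge\epsilon\Big)-ke^{-t}.$$

**Proof**: Write $u_i=B_i^Tu$. With independent $\zeta_i\sim N(0,1)$, let
$$X(z,u)=\sum_i\langle u_i,G_iz_i\rangle+\sum_i(\zeta_i-\sqrt{2t})\|u_i\|_2\|z_i\|_2 .$$
The processes $X$ and $Y$ have the same mean. At $(z,u)$ and $(z',u')$, the covariance of $X$ minus that of $Y$ is
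$$\sum_i\big(\|z_i\|_2\|z_i'\|_2-\langle z_i,z_i'\rangle\big)\big(\|u_i\|_2\|u_i'\|_2-\langle u_i,u_i'\rangle\big).$$
This is nonnegative, and it vanishes when $z=z'$. Gordon's comparison theorem [9] gives
$$\mathbb P(\min_z\max_uX\ge\epsilon)\ge\mathbb P(\min_z\max_uY\ge\epsilon).$$
Except with probability $ke^{-t}$, all $\zeta_i\le\sqrt{2t}$. In that case $X(z,u)\le\|\sum_iB_iG_iz_i\|_2$. □

**Lemma 4**: Let $H$ have columns $B_ih_i/\sqrt{n_i}$, $i\in[k]$. If $t\ge\log(2k)$ and $\nu\ge8t$, then with probability at least $1-e^{-t}$,
$$\min_{\|\beta\|_2=1}\|H\beta\|_2\ge1-19\sqrt{t/\nu}.$$

**Proof**: Let $E=\mathbb E\|H^TH-I\|$, and let $H'$ be an independent copy of $H$. We have $\mathbb EH^TH=I$, and $(H\pm H')/\sqrt2$ are again independent copies of $H$. Hence
$$E\le\mathbb E\|H^TH-H'^TH'\|\le2\,\mathbb E\|H^TH'\|.$$

Given $H$, the matrix $Z=H^TH'$ is centered Gaussian. By [21, Thm. 4.1.1], its expected norm is at most $\sqrt{2v\log(2k)}$, where $v=\max\{\|\mathbb EZZ^T\|,\|\mathbb EZ^TZ\|\}$. By (12),
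$$\sqrt v\le\frac{\|H\|}{\sqrt\nu}+\max_j\frac{\|B_j^TH\|_F}{\sqrt{n_j}}.$$
Each term in the maximum has second moment at most $1/\nu$, again by (12). It is also a $(1/\nu)$-Lipschitz function of $h$. The expected maximum is therefore at most $\nu^{-1/2}+\sqrt{2\log k}/\nu\le2\nu^{-1/2}$.

Since $\mathbb E\|H\|\le1+E/2$, we obtain $E\le2\sqrt{2t/\nu}\,(3+E/2)$. Hence $E\le12\sqrt{2t/\nu}$. The minimum in the lemma is at least $1-\|H^TH-I\|$, and it is $\nu^{-1/2}$-Lipschitz in $h$. Now apply (13). □

**Lemma 5**: Let the dictionaries be mixed and $t\ge\log(2k)$. Let $C_i$ be any closed convex cones whose Gaussian complexities $\omega_i$ satisfy (7). With probability at least $1-3ke^{-t}$,
$$\|\Phi w\|_2\ge\epsilon\Big(\sum_ic_i\|w_i\|_2^2\Big)^{1/2}\qquad\text{for all }w\in\prod_iC_i .$$

**Proof**: Put $z_i=w_i/\sqrt{a_i}$. Then
$$\|\Phi w\|_2\ge\|R^{1/2}\Phi w\|_2=\Big\|\sum_iB_iG_iz_i\Big\|_2,\qquad c_i\|w_i\|_2^2=n_i\|z_i\|_2^2. \tag{14}$$
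Apply Lemma 3 with $\Omega=\{z\in\prod_iC_i:\sum_in_i\|z_i\|_2^2=1\}$. Except with probability $(k+1)e^{-t}$, the conclusion of Lemma 4 holds and $\|\Pi_{C_i}g_i\|_2\le\omega_i+\sqrt{2t}$ for all $i$.

For $z\in\Omega$, take $\beta_i=\sqrt{n_i}\|z_i\|_2$ and $u=H\beta/\|H\beta\|_2$. By (12) and the Cauchy–Schwarz inequality, $\sum_i\beta_i\|B_i^Tu\|_2\le1$. Therefore
$$Y(z,u)\ge\|H\beta\|_2-\max_i\frac{\omega_i+2\sqrt{2t}}{\sqrt{n_i}}\ge\epsilon.\qquad\square$$

**Proof of Theorem 2**: The error $w=\hat x-x^*$ lies in $\prod_iT_i$ and satisfies $\|\Phi w\|_2\le2\delta$. Apply Lemma 5 with $C_i=\overline T_i$. □

**Proof of Theorem 3**: Write $\eta_i=\eta_i(\tau_i)$ and $f_i'(z)=\max\{\langle s,z\rangle:s\in\partial f_i(x_i^*)\}$. The error $w=\hat x-x^*$ satisfies $\sum_i\lambda_if_i'(w_i)\le0$ and $\|\Phi w\|_2\le2\delta$. By (14), it suffices to prove $\|\sum_iB_iG_iz_i\|_2\ge\epsilon$ on
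$$\Omega=\Big\{z:\ \sum_i\tau_i\sqrt{n_i}\,f_i'(z_i)\le0,\quad\sum_in_i\|z_i\|_2=\sqrt{\bar n}\Big\}.$$

Put $\sigma=\sqrt{2t/\nu}<0.1$ and $u=\sum_iB_ih_i$. By (12), $\mathbb E\|B_i^Tu\|_2^2\le n_i$ and $\mathbb E\|u\|_2^2=\bar n$. The quadratic form $\langle B_ih_i,u\rangle$ has trace $n_i$, Frobenius norm at most $\sqrt{n_i}$ and spectral norm at most $1$. By (13), except with probability $(3k+1)e^{-t}$, we have for all $i$
$$\|B_i^Tu\|_2\le(1+\sigma)\sqrt{n_i},\qquad\|u\|_2\le(1+\sigma)\sqrt{\bar n},$$
$$\langle B_ih_i,u\rangle\ge(1-2\sigma)n_i,\qquad\operatorname{dist}\big(g_i,\tau_i\partial f_i(x_i^*)\big)\le\eta_i+\sqrt{2t}.$$

The last inequality gives
$$\langle g_i,z_i\rangle+\sqrt{2t}\,\|z_i\|_2\le\tau_if_i'(z_i)+(\eta_i+2\sqrt{2t})\|z_i\|_2 .$$
The right side is nonnegative, because $\operatorname{dist}(0,\tau_i\partial f_i(x_i^*))\le\eta_i$ by Jensen's inequality. We may therefore multiply it by the upper bound on $\|B_i^Tu\|_2$. On $\Omega$, the resulting terms in $f_i'$ have a nonpositive sum. With $\bar\eta=\max_i\eta_i/\sqrt{n_i}<1$, it follows that
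$$Y\Big(z,\frac u{\|u\|_2}\Big)\ge\frac{1-2\sigma-(1+\sigma)(\bar\eta+2\sigma)}{1+\sigma}\ge1-\bar\eta-7\sigma\ge\epsilon .$$
Lemma 3 completes the proof. □

The next lemma is deterministic.

**Lemma 6**: Let $P$ be an orthogonal projection with $\|P\Phi\|\le\Lambda$. Suppose that $\|P\Phi w\|_2\ge\gamma\|w\|_2$ on $\prod_iT_i$, where $\gamma\ge\Lambda/\kappa$. Suppose also that in every round, at the point $x$ reached in step 2), there are $\theta_i\ge0$ such that for all $i,j$
$$|s_{ij}-\langle u_{ij},x_i^*-x_i\rangle|\le\theta_i,\qquad\sum_i\theta_i^2\le\frac{\|x^*-x\|_2^2+\delta^2/\Lambda^2}{1200\kappa^2}. \tag{15}$$
Then the output satisfies $\|\hat x-x^*\|_2\le\alpha\|x^*\|_2+20\delta/\gamma$.

**Proof**: By scaling, we may assume $\Lambda=1$, so that $1/\kappa\le\gamma\le1$. Let $x,x',x''$ be the iterates before step 2), after step 2) and after step 4). Let $w=x^*-x$, and define $w',w''$ likewise. Put $b=\|P\Phi w\|_2$. Since $w'=w-(P\Phi)^T(P\Phi w+Pe)$,
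$$\|w'\|_2^2\le\|w\|_2^2-b^2+\delta^2,\qquad\|x-x'\|_2\le b+\delta. \tag{16}$$

Let $\bar x_i$ be the point nearest to $x_i'$ in $K_i=\{z:f_i(z)\le f_i(x_i^*)\}$. Put $d_i=\|x_i'-\bar x_i\|_2$ and $d^2=\sum_id_i^2$. Since $\bar x-x^*\in\prod_iT_i$, we have $\gamma\|\bar x-x^*\|_2\le b+\|x-\bar x\|_2$. Hence
$$\gamma\|w\|_2\le b+2\|x-\bar x\|_2\le3b+2\delta+2d,$$
and the Cauchy–Schwarz inequality gives
$$\gamma^2\|w\|_2^2\le77\,(b^2+\delta^2+d^2/16). \tag{17}$$

Consider a ball in step 3), with radius $\varrho$. It does not contain $0$, so the minimizer $z$ lies on its boundary and is unique. Moreover, $-u_{ij}$ is a positive multiple of a subgradient of $f_i$ at $z$. If $\varrho<d_i$, then $f_i(z)>f_i(x_i^*)$. The subgradient inequality then gives $\langle u_{ij},x_i^*-z\rangle>0$, that is, $\langle u_{ij},w_i'\rangle>\varrho$.

Since $0\in K_i$, we have $d_i\le\|x_i'\|_2$. Thus either $d_i\le2^{-J}\|x_i'\|_2$, or some radius lies in $[d_i/2,d_i)$. Let $s_i\ge0$ be the step length in step 4), with $s_i=0$ if $x_i'=0$. In the second case, $d_i\le2(s_i+\theta_i)$. In both cases,
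$$d_i^2/16\le s_i^2/2+\theta_i^2/2+4^{-J}\|x_i'\|_2^2 .$$
By (15), we also have
$$\|w_i''\|_2^2\le\|w_i'\|_2^2-s_i^2+2s_i\theta_i\le\|w_i'\|_2^2-s_i^2/2+2\theta_i^2 .$$
Summing over $i$ yields
$$\|w''\|_2^2\le\|w'\|_2^2-d^2/16+3\sum_i\theta_i^2+4^{-J}\|x'\|_2^2 .$$

The last term is at most $\alpha^2\gamma^2(\|x^*\|_2^2+\|w'\|_2^2)/400$. Using (15)–(17) and $1/77-1/200>1/130$, we obtain
$$\|w''\|_2^2\le\Big(1-\frac{\gamma^2}{130}\Big)\|w\|_2^2+3\delta^2+\frac{\alpha^2\gamma^2}{400}\|x^*\|_2^2 .$$
After $L$ rounds from $x=0$, the squared error is at most $(\frac14+\frac{130}{400})\alpha^2\|x^*\|_2^2+390\delta^2/\gamma^2$. □

**Proof of Theorem 4**: The hypothesis and Proposition 1 give $Lm_i<n_i\le r_i$ and $2t\le r_i$. Realize $Q_i$ by orthonormalizing an independent standard Gaussian matrix $Z_i\in\mathbb R^{r_i\times Lm_i}$.

The matrices $A_i[G_i,Z_i]$ are mixed dictionaries, and the cones $\overline T_i\times\mathbb R^{Lm_i}$ have squared complexities $\omega_i^2+Lm_i$. By Lemma 5, except with probability $3ke^{-t}$,
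$$\Big\|\Phi w+\sum_iA_iZ_ib_i\Big\|_2\ge\gamma\big(\|w\|_2^2+\|b\|_2^2\big)^{1/2}\qquad\text{for all }w\in\prod_iT_i\text{ and all }b. \tag{18}$$
Minimizing over $b$ gives $\|P\Phi w\|_2\ge\gamma\|w\|_2$ on $\prod_iT_i$.

Except with probability $ke^{-t}$, all $\|Z_i\|\le3\sqrt{r_i}$. Taking $w=0$ and $\xi_i=Q_i^TZ_ib_i$ in (18) then shows that $\Psi$ is injective and
$$\sum_i\frac{\|\xi_i\|_2^2}{r_i}\le\frac9{\gamma^2}\|\Psi\xi\|_2^2\qquad\text{for all }\xi. \tag{19}$$

Let $\Phi_i'=A_i(I-Q_iQ_i^T)G_i$. The matrix $\Phi'$ is the average of $\Phi$ and $[A_i(I-2Q_iQ_i^T)G_i]_i$, which has the same law as $\Phi$. Hence $\|\Phi\|\le\Lambda$ and $\|\Phi'\|\le\Lambda$ except with probability $2e^{-t}$.

It remains to verify (15). Injectivity of $\Psi$ depends only on $Z$. When it holds, we have, with $w=x^*-x$,
$$P\Phi=P\Phi',\qquad v_i^\ell=\Gamma_i^\ell w_i+\xi_i^\ell,\qquad\xi=\Psi^\dagger(\Phi'w+e).$$
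By induction, the point $x$ reached in step 2) of round $\ell$ is a function of $Z$, $\Phi'$, $e$ and the earlier batches. So are the directions $u_{ij}$ and the vector $\xi$. Given these variables, $\Gamma_i^\ell$ is a standard Gaussian matrix. By (13), each score satisfies the first inequality in (15) with
$$\theta_i=4\|w_i\|_2\sqrt{t/m_i}+\sqrt{2t}\,\|\xi_i\|_2/m_i, \tag{20}$$
except with probability $4e^{-t}$. There are at most $kLJ$ scores.

On the intersection of all these events, (19) and $\|\Psi\xi\|_2\le\Lambda\|w\|_2+\delta$ give
$$\sum_i\frac{\|\xi_i\|_2^2}{r_i}\le18\kappa^2\big(\|w\|_2^2+\delta^2/\Lambda^2\big).$$
By the choice of $m_i$,
$$\sum_i\theta_i^2\le\Big(\frac{32}{C_0}+\frac{72}{C_0^2}\Big)\frac{\|w\|_2^2+\delta^2/\Lambda^2}{\kappa^2}.$$
For large $C_0$ this proves (15), and Lemma 6 applies. The total failure probability is at most $(4k+2+4kLJ)e^{-t}\le5kLJe^{-t}$. □

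**Proof of Corollary 2**: Take $t=3\log n$, $\alpha=n^{-10}$, $\Lambda=2+\sqrt D$, $\gamma=\epsilon/2$ and $\kappa=\Lambda/\gamma$. Let $m=\lceil C\sqrt{ktn}\rceil$, where $C$ depends only on $\epsilon$ and $D$. If $c$ is small, then $n$ is large, $kt\le n$ and $Lm\le\epsilon n/4$.

Hold out $L$ batches of $m$ rows, and let $P$ project onto the remaining coordinates. The cone $\prod_iT_i$ has squared complexity $\sum_i\omega_i^2$. Gordon's bound, as used in [7], and (13) give, except with probability $2e^{-t}$, both $\|\Phi\|\le\Lambda$ and
$$\frac{\|P\Phi w\|_2}{\|w\|_2}\ge\frac{\sqrt{n-Lm-1}-(1-\epsilon)\sqrt n-\sqrt{2t}}{\sqrt n}\ge\gamma\qquad\text{for all nonzero }w\in\prod_iT_i .$$

In round $\ell$, let $\Gamma^\ell=[\Gamma_1^\ell,\dots,\Gamma_k^\ell]$ be $\sqrt n$ times the $\ell$th batch of rows of $\Phi$. For every $i$, let $v_i^\ell$ be $\sqrt n$ times the same batch of $y-\Phi x$. As in (20), except with probability $4kLJe^{-t}$, all scores have errors at most
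$$\theta_i=4\|w\|_2\sqrt{t/m}+\sqrt{2tn}\,\delta/m .$$
Then $\sum_i\theta_i^2\le32\|w\|_2^2/C+4\delta^2/C^2$, which implies (15) for large $C$. Lemma 6 gives the error bound, and the total failure probability is below $1/n$. □

## V. CONCLUSION AND FUTURE WORK

For rotated and mixed dictionaries, the probability of convex separation depends only on the ranks of the subdictionaries and the intrinsic volumes of the tangent cones. The recovery region is the polymatroid (2). For mixed dictionaries, one matrix scaling gives both stable recovery and the weights of the penalized program. When the problem is well conditioned, prior information can be dropped at a lower-order cost in measurements.

Several questions remain. We proved Theorems 2–4 only for mixed dictionaries, and we do not claim that the gains $c_i$ are optimal. Theorem 4 requires noise independent of the dictionaries, and its overhead grows with $\kappa$ and $\log(1/\alpha)$. It therefore does not reach the region (2) for badly conditioned or extremely redundant dictionaries. Whether an efficient method without prior information can do so is open.
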